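# THE EPIGRAPHICAL DISTANCE AND REGULARIZATION: SHARP BOUNDS AND GENERAL KERNELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine all families of kernels whose regularizations generate the epi-distance topology together with its uniform structure on bounded classes. This is done on any normed space, both for functions with a common minorant and for convex functions. We also sharpen the Attouch–Wets bounds for polynomial kernels. For proper lower semicontinuous convex functions on any Banach space, we bound the epi-distance linearly by the distance between the subgradient mappings, up to a normalization term and a truncation term.

## 1. PRELIMINARIES

A distance between optimization problems should be easy to estimate and easy to manipulate. Attouch and Wets met the first need with the epi-distances $\operatorname{haus}_\rho$ [2], which compare epigraphs on balls. They met the second with the distances $d_{\lambda,\rho}$ [1], which compare the regularizations by the kernel $(p\lambda)^{-1}\|\cdot\|^p$. The central result of [2] ties the two together. For proper functions minorized by $-\alpha_0\|\cdot\|^p-\alpha_1$, for $p\lambda\alpha_0<2^{1-p}$ and for $\rho$ large enough, the proofs of Theorems 3.4 and 3.7 there give

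$$d_{\lambda,\rho}(f,g)\le\beta\operatorname{haus}_\gamma(f,g),\qquad \operatorname{haus}_\rho(f,g)\le d_{\lambda,9\rho}(f,g)+O(\lambda^{1/p}).\tag{1.1}$$

The two systems of distances therefore define the same topology on such functions. Two questions are raised in [2, §§3, 4]: whether the bounds (1.1) are optimal, and how to describe completely the kernels for which the equivalence holds.

The later results that we know give sufficient conditions. For convex functions, Beer treats Lipschitz regularization [5] and regularizing families of convex kernels [4, Chapter 7], and Mentagui and El Hajioui [10] treat kernels $\Phi(\cdot/\lambda)$ with $\lambda\downarrow0$. General kernels are used to approximate a given function by Cepedello Boiso [8] and by Penot and Zălinescu [12]. Royset [14] develops the calculus of the epi-distance without convexity. The link with subgradient mappings, derived from (1.1) for Hilbert spaces in [2, §5], is pursued in Banach spaces by Azé and Penot [3], Penot [11], and Beer and Théra [6]. We know of no earlier necessary and sufficient condition on the kernels, and of no linear bound like that of Theorem 5.5.

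In §2 we find the best constant $\beta$ for functions whose epigraphs meet a given ball, in the larger range $p\lambda\alpha_0<1$. We replace the second bound in (1.1) by one that is exact when $\alpha_0=0$, and whose remainder is always asymptotically exact as $\lambda\downarrow0$.

§3 describes the kernels for functions with a common minorant, and §4 does so for convex functions, where one kernel can suffice. The kernels need not be convex, radial, or related to each other. For arbitrary families, these descriptions concern *uniform* compatibility (Definition 1.1). Equality of the topologies alone is characterized for arbitrary families in finite dimensions, and in every normed space for families $\{\lambda^{-1}k\}$ with arbitrarily small $\lambda$. It is not characterized for all families in infinite dimensions. §5 applies the estimate of §4 to subgradient mappings.

Throughout, $X\neq\{0\}$ is a real normed linear space. Products carry the maximum norm, $\mathbb B$ is the closed unit ball of the space at hand, and $\delta_C$ is the indicator function of $C$. We identify $v\in X^*$ with the function $\langle v,\cdot\rangle$, and $f^*$ is the conjugate of $f$. With $C_\rho=C\cap\rho\mathbb B$ and $e(C,D)=\sup_{x\in C}d(x,D)$ (zero if $C=\emptyset$), set

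$$\operatorname{haus}_\rho(C,D)=\max\{e(C_\rho,D),\,e(D_\rho,C)\}.$$

For functions this is applied to the epigraphs, and for set-valued mappings to the graphs.

A *kernel* is any proper function $k:X\to\mathbb R\cup\{\infty\}$. We write

$$f_k(x)=\inf_{u\in X}\{f(u)+k(x-u)\},\qquad d_{k,\rho}(f,g)=\sup_{\|x\|\le\rho}|f_k(x)-g_k(x)|.$$

When $k=(p\lambda)^{-1}\|\cdot\|^p$ with $p\ge1$ and $\lambda>0$, we write $f_\lambda$ and $d_{\lambda,\rho}$.

A *weight* is a continuous function $\omega:X\to[0,\infty)$ that is bounded on bounded sets. For $\sigma>0$ we use the following classes.

- $\mathcal F_\omega$ consists of the proper lower semicontinuous (lsc) functions $f\ge-\omega$, and $\mathcal F_\omega^\sigma$ of those whose epigraph meets $\sigma\mathbb B$.
- $\Gamma$ consists of all proper lsc convex functions, and $\Gamma^\sigma$ of those that are minorized by $-\sigma(1+\|\cdot\|)$ and whose epigraph meets $\sigma\mathbb B$.

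Every member of $\Gamma$ has a continuous affine minorant, and so lies in some $\Gamma^\sigma$.

**Definition 1.1.** Let $\mathcal F$ be $\mathcal F_\omega$ or $\Gamma$. A nonempty set $\mathcal K$ of kernels is *compatible* with $\mathcal F$ if $f_k$ is finite valued for all $f\in\mathcal F$ and $k\in\mathcal K$, and

$$\operatorname{haus}_\rho(f^\nu,g^\nu)\to0\ \ \forall\rho\quad\Longleftrightarrow\quad d_{k,\rho}(f^\nu,g^\nu)\to0\ \ \forall\rho,\ \forall k\in\mathcal K\tag{1.2}$$

holds for all nets in $\mathcal F$ with $g^\nu$ constant. It is *uniformly compatible* if, in addition, (1.2) holds whenever both nets lie in one of the bounded classes $\mathcal F^\sigma$.

The following pair of functions is used in both §2 and §3.

**Example 1.2.** Given $a\in X$, $\mu\ge0$ and $t>0$, let $g(u)=\mu+t$ if $\|u-a\|<t$, and $g(u)=-\omega(u)$ otherwise. Let $f$ agree with $g$ except that $f(a)=\mu$. Both functions belong to $\mathcal F_\omega^{\|a\|+t}$, and

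$$f_k=\min\{g_k,\ \mu+k(\cdot-a)\}.$$

The point of $\operatorname{epi}f$ farthest from $\operatorname{epi}g$ is $(a,\mu)$, at distance $t$. Thus $\operatorname{haus}_\rho(f,g)=t$ for $\rho\ge\max\{\|a\|,\mu\}$. □

## 2. COMPARISON WITH THE $d_{\lambda,\rho}$-DISTANCES

Fix $\alpha_0,\alpha_1\ge0$, $\rho>0$, and $\lambda$ with $p\lambda\alpha_0<1$. Put

$$\kappa(t)=\frac{t^p}{p\lambda},\qquad\phi(t)=\alpha_0t^p+\alpha_1,\qquad\psi(t)=\kappa(t)-\phi(\rho+t),\qquad\omega=\phi(\|\cdot\|).$$

We have $\psi(0)\le0$, and $\psi(t)/t^p$ is nondecreasing with a positive limit. So $\psi$ takes each value $c>0$ exactly once, $\psi^{-1}$ is continuous and increasing on $(0,\infty)$, and $\psi(t)\le c$ if and only if $t\le\psi^{-1}(c)$. For $f\in\mathcal F_\omega$,

$$f(u)+\kappa(\|x-u\|)\ge\psi(\|x-u\|)\qquad\text{whenever }\|x\|\le\rho.\tag{2.1}$$

In particular, since $\rho$ is arbitrary, $f_\lambda$ is finite valued.

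**Theorem 2.1.** *Let $\sigma>0$, $A=\sigma+\kappa(\rho+\sigma)$, $\tau=\psi^{-1}(A)$ and $\gamma=\max\{\rho+\tau,\kappa(\tau)\}$. Then for all $f,g\in\mathcal F_\omega^\sigma$,*

$$d_{\lambda,\rho}(f,g)\le\Big(1+\frac{\tau^{p-1}}{\lambda}\Big)\operatorname{haus}_\gamma(f,g).$$

*No smaller constant is valid on $\mathcal F_\omega^\sigma$, whatever the space $X$ and however large $\gamma$ is taken.*

*Proof.* Let $\beta=1+\kappa'(\tau)$, $\eta>\operatorname{haus}_\gamma(f,g)$ and $\|x\|\le\rho$. By symmetry it suffices to show that for every $u$, with $r=\|x-u\|$,

$$g_\lambda(x)\le f(u)+\kappa(r)+\beta\eta.\tag{2.2}$$

Since $g_\lambda(x)\le A$, we may assume that $f(u)+\kappa(r)\le A$. Then $r\le\tau$ by (2.1), and $-\phi(\rho+\tau)\le f(u)\le A$. As $A+\phi(\rho+\tau)=\kappa(\tau)$, the point $(u,f(u))$ lies in $\gamma\mathbb B$.

If $r+\eta\le\tau$, a point of $\operatorname{epi}g$ within $\eta$ of $(u,f(u))$ gives $g_\lambda(x)\le f(u)+\eta+\kappa(r+\eta)$. The convexity of $\kappa$ then yields (2.2). If $r+\eta>\tau$, then

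$$g_\lambda(x)\le A=\kappa(\tau)-\phi(\rho+\tau)\le\kappa(r)+\kappa'(\tau)\eta+f(u),$$

and (2.2) holds again.

For optimality, take a unit vector $x_1$ and $0<r<\tau$. Let $f$ and $g$ both equal $\sigma$ at $-\sigma x_1$, let

$$f((\rho+r)x_1)=-\phi(\rho+r),\qquad g((\rho+r+\eta)x_1)=\eta-\phi(\rho+r),$$

and let all their other values be $\infty$. Both lie in $\mathcal F^\sigma_\omega$, and all their epi-distances are at most $\eta$. Since $\psi(r)<A$, for small $\eta>0$ we have

$$(g_\lambda-f_\lambda)(\rho x_1)=\eta+\kappa(r+\eta)-\kappa(r)\ge(1+\kappa'(r))\eta.$$

Now let $r\uparrow\tau$. □

**Theorem 2.2.** *For $f,g\in\mathcal F_\omega$ and $d=d_{\lambda,\rho}(f,g)$,*

$$\operatorname{haus}_\rho(f,g)\le\max\{d,\ \psi^{-1}(\rho+d)\}.\tag{2.3}$$

*Conversely, for every $t>0$ there are $f,g\in\mathcal F_\omega$ with $\operatorname{haus}_\rho(f,g)=t$ and*

$$\sup_X|f_\lambda-g_\lambda|\le\max\big\{0,\ \min\{t,\ \kappa(t)-\phi(|\rho-t|)-\rho\}\big\}.\tag{2.4}$$

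*In particular, if $\alpha_0=0$, equality is attained in (2.3) for every value of $d\ge0$.*

*Proof.* Let $(a,\mu)\in(\operatorname{epi}f)_\rho$ and $D>d$. Then $g_\lambda(a)<\mu+D$, so $g(u)+\kappa(\|a-u\|)<\mu+D$ for some $u$. Hence $(u,\mu+D)\in\operatorname{epi}g$, and $\|a-u\|\le\psi^{-1}(\rho+D)$ by (2.1). Letting $D\downarrow d$ and using symmetry proves (2.3).

Next take Example 1.2 with $\|a\|=\mu=\rho$. For $x\in X$ and $r=\|x-a\|$ we have $g_\lambda(x)\le\rho+t+\kappa(r)$. There is also a point $u$ with $\|u-a\|=t$ and $\|x-u\|=|t-r|$. Since $\|u\|\ge|\rho-t|$, it gives

$$g_\lambda(x)\le\kappa(t)+\kappa(r)-\phi(|\rho-t|).$$

As $f_\lambda(x)=\min\{g_\lambda(x),\rho+\kappa(r)\}$, this proves (2.4).

If $\alpha_0=0$ and $d\ge0$ is given, let $t$ be the right side of (2.3). Then (2.4) gives $d_{\lambda,\rho}(f,g)\le d$, and strict inequality would contradict (2.3). □

**Remark 2.3.** Suppose $p\lambda(\alpha_0+1)<1$. The function $(\psi(t)-t-\rho)/t^p$ is strictly increasing and has a unique zero $t_\lambda$. Considering the cases $d\ge t_\lambda$ and $d\le t_\lambda$ in (2.3), we obtain

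$$\operatorname{haus}_\rho(f,g)\le\max\{d_{\lambda,\rho}(f,g),\,t_\lambda\},\qquad t_\lambda\sim[p\lambda(\rho+\phi(\rho))]^{1/p}\quad\text{as }\lambda\downarrow0.$$

Thus the sum in (1.1) becomes a maximum. For each $\theta\in(0,1)$ and all small $\lambda$, the right side of (2.4) vanishes at $t=\theta t_\lambda$. So $t_\lambda$ is asymptotically the best possible remainder, for every $\alpha_0\ge0$. □

## 3. GENERAL KERNELS

Now let $\omega$ be any weight. Consider the following conditions on a kernel $k$.

**(K1)** $k$ is finite valued and uniformly continuous on bounded sets.

**(K2)** For every $\rho$, $\ \inf_{\|x\|\le\rho}k(x-u)-\omega(u)\to\infty$ as $\|u\|\to\infty$.

A uniformly continuous function on a ball is bounded. So under (K1) and (K2), $k$ is bounded on bounded sets, is bounded below, and has bounded sublevel sets.

We say that $k$ *$\varepsilon$-resolves* the point $a$ if there is $z\in X$ such that

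$$k(z)\le\inf k+\varepsilon,\qquad k(z-w)\ge k(z)+\omega(a+w)+\varepsilon^{-1}\quad\text{for all }\|w\|\ge\varepsilon.\tag{3.1}$$

The third condition bears on the whole family $\mathcal K$.

**(K3)** For all $\rho,\varepsilon>0$ there is a finite $\mathcal K'\subset\mathcal K$ such that every $a\in\rho\mathbb B$ is $\varepsilon$-resolved by some member of $\mathcal K'$.

**Lemma 3.1.** *Suppose $k$ satisfies (K1) and (K2). Then $f_k$ is finite valued for $f\in\mathcal F_\omega$. The implication $\Rightarrow$ in (1.2) holds for $k$ and for nets in $\mathcal F_\omega$, provided that both lie in one class $\mathcal F_\omega^\sigma$ or that $g^\nu$ is constant.*

*Proof.* Finiteness follows from $f_k(x)\ge\inf_u\{k(x-u)-\omega(u)\}>-\infty$.

Let $f,g\in\mathcal F_\omega^\sigma$, $\|x\|\le\rho$, and $A=\sigma+1+\sup_{(\rho+\sigma)\mathbb B}k$. Since $f_k(x)<A$, the infimum defining $f_k(x)$ may be restricted to those $u$ with $f(u)+k(x-u)\le A$. By (K2) these lie in a fixed ball, and $-\omega(u)\le f(u)\le A-\inf k$. So $(u,f(u))\in\gamma\mathbb B$, with $\gamma$ independent of $f$ and $x$. The same holds for $g$. Therefore $\operatorname{haus}_\gamma(f,g)<\eta$ implies

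$$d_{k,\rho}(f,g)\le\eta+\sup\{k(y')-k(y):\|y\|\le\rho+\gamma,\ \|y'-y\|\le\eta\},$$

and the right side tends to $0$ with $\eta$.

Finally, if $g^\nu$ is constant and the epi-distances tend to $0$, both nets eventually lie in one class $\mathcal F_\omega^\sigma$. □

**Theorem 3.2.** *A nonempty set $\mathcal K$ of kernels is uniformly compatible with $\mathcal F_\omega$ if and only if its members satisfy (K1) and (K2), and (K3) holds.*

*If $\mathcal K$ is only assumed compatible with $\mathcal F_\omega$, its members still satisfy (K1) and (K2), and for every $a\in X$ and $\varepsilon>0$ some member $\varepsilon$-resolves $a$.*

*Proof. Sufficiency.* By Lemma 3.1, only the implication $\Leftarrow$ remains. Let $0<\varepsilon\le(\rho+1)^{-1}$ and take $\mathcal K'$ from (K3). Choose $R$ so that $(R-\rho)\mathbb B$ contains the $\varepsilon$-minimizers of all members of $\mathcal K'$. We claim that for all $f,g\in\mathcal F_\omega$,

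$$\max_{k\in\mathcal K'}d_{k,R}(f,g)<D\le1\quad\Longrightarrow\quad\operatorname{haus}_\rho(f,g)\le D+\varepsilon.\tag{3.2}$$

Let $(a,\mu)\in(\operatorname{epi}f)_\rho$, and choose $k\in\mathcal K'$ and $z$ as in (3.1). Since $f_k(a+z)\le\mu+k(z)$, there is $w$ with

$$g(a+w)+k(z-w)<\mu+k(z)+D.$$

If $\|w\|\ge\varepsilon$, the left side is at least $k(z)+\rho+1$, which is impossible. Hence $\|w\|<\varepsilon$. Moreover $k(z-w)\ge k(z)-\varepsilon$, so $g(a+w)<\mu+D+\varepsilon$. By symmetry (3.2) follows, and it gives $\Leftarrow$ because $\varepsilon$ is arbitrarily small.

*Necessity.* Let $\mathcal K$ be compatible and $k\in\mathcal K$. Then $k=(\delta_{\{0\}})_k$ is finite valued. If $w_n\to0$, then $\delta_{\{w_n\}}\to\delta_{\{0\}}$ for the epi-distances, so $k(\cdot-w_n)\to k$ uniformly on bounded sets. This is (K1).

If (K2) fails, there are $x_n\in\rho\mathbb B$, $\|u_n\|\to\infty$ and $C$ with $k(x_n-u_n)-\omega(u_n)\le C$. Choose $c\ge0$ with $c+k\ge C+1$ on $\rho\mathbb B$, and put

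$$f=c+\delta_{\{0\}},\qquad f^n=\min\{f,\ \delta_{\{u_n\}}-\omega(u_n)\}.$$

Each epi-distance between $f^n$ and $f$ is eventually $0$, whereas $d_{k,\rho}(f^n,f)\ge1$. This is a contradiction.

Now take Example 1.2 with $t=\varepsilon$ and $\mu=\varepsilon^{-1}$. If $f_k(x)\ne g_k(x)$ for some $x$, then $z=x-a$ satisfies

$$\varepsilon^{-1}+k(z)<g(a+w)+k(z-w)\qquad\text{for all }w.$$

Since $g\le\varepsilon^{-1}+\varepsilon$ everywhere and $g(a+w)=-\omega(a+w)$ for $\|w\|\ge\varepsilon$, both parts of (3.1) follow. Thus $f_k=g_k$ for every $k\in\mathcal K$ that does not $\varepsilon$-resolve $a$. Applying (1.2) to constant nets shows that some member of $\mathcal K$ does $\varepsilon$-resolve $a$.

If (K3) fails for $\rho$ and $\varepsilon$, choose for each finite $\mathcal K'\subset\mathcal K$ a point $a\in\rho\mathbb B$ that no member of $\mathcal K'$ $\varepsilon$-resolves. The corresponding pairs $(f,g)$ form nets in $\mathcal F_\omega^{\rho+\varepsilon}$, indexed by $\mathcal K'$. They satisfy the right side of (1.2), while $\operatorname{haus}_{\rho+1/\varepsilon}(f,g)=\varepsilon$. So $\mathcal K$ is not uniformly compatible. □

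**Corollary 3.3.** *In each of the following cases, $\mathcal K$ is compatible with $\mathcal F_\omega$ if and only if it is uniformly compatible. This happens exactly when its members satisfy (K1) and (K2) and the stated condition holds.*

(a) *$\mathcal K=\{\lambda^{-1}k:\lambda\in\Lambda\}$ with $\emptyset\ne\Lambda\subset(0,\infty)$. The condition is*

$$\inf\Lambda=0\quad\text{and}\quad\operatorname{diam}\{k\le\inf k+c\}\to0\ \text{ as }c\downarrow0.$$

(b) *$\omega$ is constant. The condition is*

$$\inf_{k\in\mathcal K}\operatorname{diam}\{k\le\inf k+c\}=0\quad\text{for every }c>0.$$

(c) *$X$ is finite dimensional. The condition is that, for every $\varepsilon>0$, every point is $\varepsilon$-resolved by some member of $\mathcal K$.*

*Proof.* If a kernel $h$ $\varepsilon$-resolves some point, then $\{h<\inf h+\varepsilon^{-1}\}$ has diameter at most $2\varepsilon$. By Theorem 3.2, compatibility therefore implies the diameter conditions in (a) and (b), as well as the condition in (c). In (a), if $\inf\Lambda>0$, the nonempty open set $\{k<\inf k+\inf\Lambda\}$ would have diameter $0$. It remains to derive (K3) from each condition.

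(a) We may assume $\inf k=0$. Choose $c>0$ with $\operatorname{diam}\{k\le c\}<\varepsilon$, choose $b$ with $\{k\le c\}\subset b\mathbb B$, and fix $\lambda_0\in\Lambda$. By (K2) there is $C$ such that $\omega(u)\le\lambda_0^{-1}k(x-u)+C$ for all $u$ and all $\|x\|\le\rho+b$.

For $\lambda<\lambda_0$ in $\Lambda$, pick $z$ with $k(z)\le\min\{c,\lambda\varepsilon\}$. If $\|a\|\le\rho$ and $\|w\|\ge\varepsilon$, then $k(z-w)>c$. Taking $x=a+z$ and $u=a+w$ gives

$$\lambda^{-1}k(z-w)-\lambda^{-1}k(z)-\omega(a+w)\ge(\lambda^{-1}-\lambda_0^{-1})c-\varepsilon-C.$$

The right side exceeds $\varepsilon^{-1}$ for small $\lambda$.

(b) Take $c=\varepsilon+\omega+\varepsilon^{-1}$ and a kernel whose corresponding sublevel set has diameter less than $\varepsilon$. Any $\varepsilon$-minimizer $z$ satisfies (3.1) for all $a$.

(c) If $k$ $(\varepsilon/2)$-resolves $a$, it $\varepsilon$-resolves all nearby points, with the same $z$. For large $w$ this follows from (K2), and for bounded $w$ from the uniform continuity of $\omega$ on balls. The compactness of $\rho\mathbb B$ gives (K3). □

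**Remark 3.4.** The common minorant cannot be dropped, so it must be understood in [2, Theorem 4.4] as well. For any finite valued $k$ and any $\|u_n\|\to\infty$, let

$$f^n=\min\{\delta_{\{0\}},\ \delta_{\{u_n\}}+k(0)-k(-u_n)-1\}.$$

Each $f^n$ is bounded below, and $f^n\to\delta_{\{0\}}$ for the epi-distances. Yet $f^n_k(0)\le k(0)-1$. □

## 4. THE CONVEX CASE

For convex functions the sharpness (K3) is not needed. What matters is which linear functions support the kernel, and where. Suppose that $r:[0,L]\to[0,\infty)$ satisfies

$$\inf_{r(s)\mathbb B}(k-v)=\inf_X(k-v)>-\infty\qquad\text{whenever }v\in X^*,\ \|v\|=s\le L.\tag{4.1}$$

If $k(0)<\infty$ and $k\ge(L+1)\|\cdot\|-C$, the constant $r=C+k(0)$ will do. For $k=(p\lambda)^{-1}\|\cdot\|^p$ with $p>1$, we may take $r(s)=(\lambda s)^{1/(p-1)}$ and any $L$.

**Theorem 4.1.** *Let $k$ satisfy (4.1) with $L>\sigma\ge0$. Let $f,g\in\Gamma$ have finite valued $f_k$ and $g_k$, and suppose $g\ge-\sigma(1+\|\cdot\|)$. Then for $\rho\ge0$ and $M=\rho+\sigma+\rho\sigma$,*

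$$e((\operatorname{epi}f)_\rho,\operatorname{epi}g)\le\frac{(L+1)\Delta+M}{L-\sigma},\qquad\text{where }\ \Delta=\sup_{0\le s\le L}\frac{d_{k,\rho+r(s)}(f,g)}{1+s}.$$

*If also $f\ge-\sigma(1+\|\cdot\|)$, the same bound holds for $\operatorname{haus}_\rho(f,g)$.*

*Proof.* Let $(a,\mu)\in(\operatorname{epi}f)_\rho$ be at distance $t>0$ from $\operatorname{epi}g$. Separate $\operatorname{epi}g$ from the open ball of radius $t$ about $(a,\mu)$. This gives $w\in X^*$ and $b\ge0$ with $\|w\|+b=1$ and

$$b(\alpha-\mu)-\langle w,u-a\rangle\ge t\qquad\text{for }(u,\alpha)\in\operatorname{epi}g.$$

By the Hahn–Banach sandwich theorem, a continuous affine function lies between $-\sigma(1+\|\cdot\|)$ and $g$. Hence $g\ge v_0-\sigma$ for some $v_0$ with $\|v_0\|\le\sigma$, and

$$(\alpha-\mu)-\langle v_0,u-a\rangle\ge-M\qquad\text{for }(u,\alpha)\in\operatorname{epi}g.$$

Add $N=L-\sigma$ times the first inequality to the second. We obtain

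$$g(u)\ge\mu+G+\langle v,u-a\rangle,\qquad v=\frac{Nw+v_0}{Nb+1},\quad G=\frac{Nt-M}{Nb+1}.$$

With $s=\|v\|$ we have $(Nb+1)(1+s)\le L+1$, and in particular $s\le L$. For every $z$,

$$g_k(a+z)\ge\mu+G+\langle v,z\rangle+\inf_X(k-v),\qquad f_k(a+z)\le\mu+k(z).$$

Let $z$ run through a minimizing sequence for $k-v$ in $r(s)\mathbb B$. By (4.1), $G\le d_{k,\rho+r(s)}(f,g)\le(1+s)\Delta$. Thus $Nt-M\le(L+1)\Delta$. □

**Corollary 4.2.** *Let $p>1$, $R>\rho\ge0$, and suppose that $L=(R-\rho)^{p-1}/\lambda$ exceeds $\sigma$. Then for $f,g\in\Gamma^\sigma$,*

$$\operatorname{haus}_\rho(f,g)\le\frac{L+1}{L-\sigma}\,d_{\lambda,R}(f,g)+\frac{\rho+\sigma+\rho\sigma}{L-\sigma}.$$

*Proof.* Take $r(s)=(\lambda s)^{1/(p-1)}$, so that $\rho+r(s)\le R$ for $s\le L$. □

The remainder is now of order $\lambda R^{1-p}$ instead of $\lambda^{1/p}$, and it tends to $0$ with $\lambda$ fixed. This order is the best possible. Indeed, let $L'=R^{p-1}/\lambda\ge1$. Since $\kappa'\le L'$ on $[0,R]$, the functions $L'\|\cdot\|$ and $\delta_{\{0\}}$ have the same regularization on $R\mathbb B$, while their $\rho$-epi-distance is $\rho/L'$.

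We turn to the description of the kernels. No common minorant is imposed on $\Gamma$, so one has to be produced.

**Lemma 4.3.** *Let $f,f^\nu\in\Gamma$. Suppose that $e((\operatorname{epi}f^\nu)_\rho,\operatorname{epi}f)\to0$ for all $\rho$, and that $\operatorname{epi}f^\nu$ eventually meets $\sigma\mathbb B$. If $f\ge v-c$ and $\varepsilon>0$, then eventually*

$$f^\nu\ge v-\varepsilon\|\cdot\|-(c+1+\varepsilon\sigma).$$

*Proof.* Put $g^\nu=f^\nu-v+c+1$. If $g^\nu(u)<0$, the point $(u,\langle v,u\rangle-c-1)$ lies in $\operatorname{epi}f^\nu$, at distance at least $(1+\|v\|)^{-1}$ from $\operatorname{epi}f$. So on any given ball, $g^\nu\ge0$ eventually.

There are $C>0$ and, eventually, points $a^\nu\in\sigma\mathbb B$ with $g^\nu(a^\nu)\le C$. Let $N=C/\varepsilon$. Eventually $g^\nu\ge0$ on $a^\nu+N\mathbb B$. For $u$ outside that ball, convexity gives $0\le C+\theta g^\nu(u)$ with $\theta=N/\|u-a^\nu\|$. Hence $g^\nu\ge-\varepsilon\|\cdot-a^\nu\|$ everywhere. □

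The two new conditions are the following. The second presupposes that the conjugates of the kernels are finite valued, as they are under (K1) and (K4).

**(K4)** $k(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.

**(K5)** For each $v\in X^*$ there are distinct $k_1,\dots,k_m\in\mathcal K$ and $r>0$ with the following property, where $h_i=k_i-v+k_i^*(v)$. Whenever $z_1,\dots,z_m\notin r\mathbb B$, there are an index $i$, a point $x\in r\mathbb B$ and convex weights $\theta_1,\dots,\theta_m$ such that

$$h_i\Big(x+\sum_j\theta_jz_j\Big)<\sum_j\theta_jh_j(z_j)-\frac1r.\tag{4.2}$$

For a single kernel $k$, (K5) says that no tilt of $k$ has approximate local minima far from the origin. That is, for each $v$ there is $r>0$ such that

$$\inf_{z+r\mathbb B}(k-v)<(k-v)(z)-\frac1r\qquad\text{for all }\|z\|>r.\tag{4.3}$$

**Lemma 4.4.** *Suppose that every $k\in\mathcal K$ satisfies (K1) and has a finite valued conjugate. Suppose also that for each $L$ there is $k\in\mathcal K$ with $k-L\|\cdot\|$ bounded below, and that (K5) holds. Then $\mathcal K$ is compatible with $\Gamma$.*

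*Proof.* Fix $f\in\Gamma$ and $v\in\operatorname{dom}f^*$, and let $f^\nu$ be a net in $\Gamma$.

For $k\in\mathcal K$, the conjugate $k^*$ is finite, convex and lsc on the Banach space $X^*$, hence continuous. Its boundedness near $v$ and near $0$ gives $\varepsilon>0$ and $C$ with

$$k\ge\max\{v,0\}+2\varepsilon\|\cdot\|-C.\tag{4.4}$$

So $k$ satisfies (K2) for every weight $\omega=\max\{0,\,c+\varepsilon\|\cdot\|-v\}$. For $c$ large we have $f\in\mathcal F_\omega$. If $f^\nu\to f$ for the epi-distances, Lemma 4.3 shows that, for $c$ large, $f^\nu\in\mathcal F_\omega$ eventually. Lemma 3.1 now gives the finiteness of $f_k$ and the implication $\Rightarrow$.

Conversely, suppose $d_{k,\rho}(f^\nu,f)\to0$ for all $k$ and $\rho$. Theorem 4.1, with $r$ constant and $L$ arbitrarily large, gives $e((\operatorname{epi}f^\nu)_\rho,\operatorname{epi}f)\to0$. It suffices to show that $\operatorname{epi}f^\nu$ eventually meets a fixed ball. Lemma 4.3 then supplies a common minorant, and Theorem 4.1 controls the other excess.

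Take $k_i$, $h_i$ and $r$ from (K5). Put $F=f-v+f^*(v)$ and $F^\nu=f^\nu-v+f^*(v)$. Then

$$F^\nu_{h_i}-F_{h_i}=f^\nu_{k_i}-f_{k_i},\qquad\inf F_{h_i}=\inf F+\inf h_i=0.$$

Choose $x_i$ with $F_{h_i}(x_i)<1/(2r)$, and let $b=\max_i\|x_i\|$. Eventually, for every $i$, we have $F^\nu_{h_i}\ge-1/(2r)$ on $(b+r)\mathbb B$, and there is $z_i$ with

$$F^\nu(x_i-z_i)+h_i(z_i)<\frac1{2r}.$$

Given convex weights $\theta_j$, write $\bar x=\sum\theta_jx_j$ and $\bar z=\sum\theta_jz_j$. For $x\in r\mathbb B$, the convexity of $F^\nu$ gives

$$-\frac1{2r}\le F^\nu_{h_i}(\bar x+x)\le F^\nu(\bar x-\bar z)+h_i(x+\bar z)\le\frac1{2r}-\sum_j\theta_jh_j(z_j)+h_i(x+\bar z).$$

So (4.2) never holds, and some $z_j$ lies in $r\mathbb B$. Then $u=x_j-z_j$ satisfies $\|u\|\le b+r$ and $F^\nu(u)<1/(2r)$, as required. □

**Theorem 4.5.** *A nonempty set $\mathcal K$ of kernels is uniformly compatible with $\Gamma$ if and only if its members satisfy (K1) and (K4), and (K5) holds.*

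*Compatibility alone implies (K1), the finiteness of the conjugates, and (K5). In finite dimensions it is equivalent to uniform compatibility.*

*Proof. Sufficiency.* Under (K1) and (K4), $k-L\|\cdot\|$ is bounded below for every $L$, so Lemma 4.4 gives compatibility. For nets in $\Gamma^\sigma$, the implication $\Rightarrow$ is Lemma 3.1 with $\omega=\sigma(1+\|\cdot\|)$. The implication $\Leftarrow$ is Theorem 4.1 with $r$ constant and $L$ arbitrarily large.

*Necessity.* Let $\mathcal K$ be compatible. The proof of (K1) in Theorem 3.2 used only convex functions. The regularization of $v\in X^*$ is $v-k^*(v)$, so $k^*$ is finite valued.

Suppose (K5) fails for $v$. Fix $k_1\in\mathcal K$. For each finite set $\mathcal K'=\{k_1,\dots,k_m\}\subset\mathcal K$ and each $r>0$, there are $z_1,\dots,z_m\notin r\mathbb B$ for which (4.2) never holds. Define

$$G(u)=\min\Big\{-\sum_j\theta_jh_j(z_j):\ \Big\|u+\sum_j\theta_jz_j\Big\|\le\frac r2\Big\},$$

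where $\theta$ ranges over convex weights and $\min\emptyset=\infty$. The simplex of weights is compact and convex, so $G\in\Gamma$. Moreover

$$G_{h_i}(x)=\inf_{\theta,\ \|y\|\le r/2}\Big\{h_i\Big(x-y+\sum_j\theta_jz_j\Big)-\sum_j\theta_jh_j(z_j)\Big\}.$$

For $\|x\|\le r/2$ this is at least $-1/r$. It is at most $0$, as one sees by taking $y=x$ and $\theta_i=1$. Hence $d_{k_i,r/2}(G+v,v)\le1/r$ for every $i$.

By compatibility, the net $G+v$, indexed by $(\mathcal K',r)$, tends to $v$ for the epi-distances. Take $\varepsilon$ as in (4.4) for $k_1$. By Lemma 4.3, eventually $G\ge-\varepsilon\|\cdot\|-C'$ with $C'$ fixed. Since $G(-z_1)\le-h_1(z_1)$, we get $h_1(z_1)\le\varepsilon\|z_1\|+C'$. As $\|z_1\|>r\to\infty$, this contradicts (4.4). So (K5) holds.

Finally, any $v,v'\in X^*$ of norm at most $\sigma$ belong to $\Gamma^\sigma$, and

$$\operatorname{haus}_\rho(v,v')\le\rho\|v-v'\|,\qquad d_{k,0}(v,v')=|k^*(v)-k^*(v')|.$$

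Uniform compatibility therefore makes $k^*$ uniformly continuous, hence bounded, on $\sigma\mathbb B$. In finite dimensions this boundedness already follows from finiteness. In either case $k\ge\sigma\|\cdot\|-\sup_{\sigma\mathbb B}k^*$ for every $\sigma$, which gives (K4). □

**Corollary 4.6.** *Let $\mathcal K=\{\lambda^{-1}k:\lambda\in\Lambda\}$ with $\emptyset\neq\Lambda\subset(0,\infty)$.*

(a) *If $k$ is convex, or if $\Lambda$ has at least two elements, then $\mathcal K$ is uniformly compatible with $\Gamma$ if and only if $k$ satisfies (K1) and (K4).*

(b) *If $\inf\Lambda=0$, then $\mathcal K$ is compatible with $\Gamma$ if and only if $k$ satisfies (K1) and $k^*$ is finite valued.*

*Proof.* Necessity is contained in Theorem 4.5. For sufficiency, note that $k$ grows at least linearly, by (4.4).

If $\lambda_2<\lambda_1$ belong to $\Lambda$ and $k_i=\lambda_i^{-1}k$, then $h_2-h_1\to\infty$ at infinity. So (4.2) holds for large $r$ with $i=1$, $x=0$ and $\theta_2=1$.

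If $k$ is convex and satisfies (K4), take $m=1$. For all large $z$,

$$h_1(z-z/\|z\|)\le h_1(z)-\frac{h_1(z)-h_1(0)}{\|z\|}<h_1(z)-1.$$

Thus (K5) holds in every case, and (a) follows from Theorem 4.5. In (b), $\lambda^{-1}k-L\|\cdot\|$ is bounded below for small $\lambda$, so Lemma 4.4 applies. □

**Example 4.7.** Let $k(z)=(\|z\|^2-1)^2$. The pair $\{k,2k\}$ is uniformly compatible with $\Gamma$, but by Corollary 3.3 no family of positive multiples of $k$ is compatible with any $\mathcal F_\omega$.

Next let $k=\chi(\|\cdot\|)$, where $\chi(t)\ge t^2$ is continuous, nondecreasing, and constant on arbitrarily long intervals. Again $\{k,2k\}$ is uniformly compatible with $\Gamma$. However, $\{k\}$ is not even compatible, because (4.3) fails for $v=0$. □

## 5. SUBGRADIENT MAPPINGS

In this section $X$ is a Banach space, and $f_1$ and $d_{1,r}$ refer to the kernel $\frac12\|\cdot\|^2$.

For Hilbert spaces, [2, Theorem 5.2] bounds the graph distance between $\partial f$ and $\partial g$ by the square root of the epi-distance, and the exponent is shown there to be optimal. In the other direction, [2, Corollary 5.5] gives, apart from a normalization term, a bound of order

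$$R\operatorname{haus}_R(\partial f,\partial g)+R^{-1/2}$$

for $\operatorname{haus}_\rho(f,g)$, where $R$ is of order $1/\lambda$. If the graphs are within Hausdorff distance $\eta$, this yields $\eta^{1/3}$. We shall obtain the order $\eta$ in every Banach space.

In a Hilbert space, Minty's parametrization joins any two points of $\operatorname{gph}\partial f$ by a short path within the graph. The next two lemmas provide a substitute. They use the function

$$V(x,v)=\tfrac12\|x\|^2+\tfrac12\|v\|^2+\langle v,x\rangle,$$

familiar from the work of Simons [15], and a variational argument in the manner of Brøndsted and Rockafellar [7].

We use Ekeland's principle [9] in the following form. If $\Phi$ is lsc and bounded below on $X$, $\Phi(x)<\infty$ and $c>0$, then there is $x'$ that minimizes $\Phi+c\|\cdot-x'\|$ and satisfies $\Phi(x')+c\|x'-x\|\le\Phi(x)$.

**Lemma 5.1.** *Let $f\in\Gamma$ with $0\in\partial f(0)$. Let $v\in\partial f(x)$, $N=(\|x\|^2+\|v\|^2)^{1/2}$ and $0<h\le N/100$. Then there is $(x',v')\in\operatorname{gph}\partial f$, within distance $8h$ of $(x,v)$, such that*

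$$V(x',v')\le V(x,v)-hN/8.$$

*Proof.* Replacing $f$ by $N^{-2}f(N\cdot)$, we may assume $N=1$. Put $a=\|x\|$, $b=\|v\|$, and

$$W(u)=\tfrac12\|u\|^2-\tfrac12a^2+\langle v,u-x\rangle,$$

$$\Phi(u)=\big[f(u)-f(x)-\langle v,u-x\rangle\big]+h\max\{W(u),-h\}.$$

The bracket is nonnegative, so $\Phi\ge-h^2$, and $\Phi(x)=0$. Ekeland's principle with $c=h/8$ gives $x'$ with $\|x'-x\|\le8h$ and $W(x')\le0$. Write $a'=\|x'\|$.

All the convex functions involved, other than $f$, are continuous. The sum and maximum rules for subgradients therefore give

$$v'=v-h\theta(j+v)+\zeta\in\partial f(x'),$$

where $\|\zeta\|\le h/8$, $\|j\|=a'$, $\langle j,x'\rangle=a'^2$ and $\theta\in[0,1]$, with $\theta=1$ unless $W(x')\le-h$. In all cases $W(x')\le-(1-\theta)h$. Since $a'+b\le\sqrt2+8h\le3/2$, we also have $\|v'-v\|\le2h$.

We now estimate the last two terms of the identity

$$V(x',v')-V(x,v)=W(x')+\tfrac12(\|v'\|^2-b^2)+\langle v'-v,x'\rangle.$$

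First, $\|v'\|\le b+q$, where $q=h\theta(a'-b)+h/8$ satisfies $|q|\le1.21h$. Hence

$$\tfrac12(\|v'\|^2-b^2)\le h\theta(a'b-b^2)+hb/8+h^2.$$

Second, $\langle v,x\rangle\ge0$ by monotonicity, so $\langle v,x'\rangle\ge-8h$ and

$$\langle v'-v,x'\rangle\le-h\theta a'^2+ha'/8+8h^2.$$

Finally,

$$a'^2-a'b+b^2\ge\tfrac12(a'^2+b^2)\ge\tfrac12(1-8h)^2\ge\tfrac12-8h.$$

Adding these estimates and using $h\le1/100$, we obtain

$$V(x',v')-V(x,v)\le-(1-\theta)h-\frac{\theta h}2+\frac{3h}{16}+17h^2\le-\frac{5h}{16}+17h^2\le-\frac h8.\qquad\square$$

**Lemma 5.2.** *Let $f\in\Gamma$, $P,Q\in\operatorname{gph}\partial f$ and $\eta>0$. There are points $P=P_0,\dots,P_n=Q$ of $\operatorname{gph}\partial f$ with*

$$\|P_{i+1}-P_i\|\le\eta,\qquad\|P_i-Q\|\le2\|P-Q\|,\qquad1\le n\le1+2300\,\|P-Q\|/\eta.$$

*Proof.* After translating $f$ and subtracting a linear function, we may assume $Q=(0,0)$. By monotonicity, $N^2/2\le V\le N^2$ on the graph.

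Starting from $P$, apply Lemma 5.1 with $h=\eta/100$ as long as $N\ge\eta$. Each step lowers $\sqrt V$ by at least $(hN/8)/(2N)=\eta/1600$, and $\sqrt{V(P)}\le\sqrt2\,\|P\|$. So the process stops after at most $2300\|P\|/\eta$ steps, and one more step reaches $Q$. Along the way, $\|P_i\|\le\sqrt{2V(P_i)}\le2\|P\|$. □

Given $\eta$, call $(x,v)\in\operatorname{gph}\partial f$ and $(y,w)\in\operatorname{gph}\partial g$ *matched* if their distance is at most $\eta$. We compare $f$ and $g$ by summing subgradient inequalities along a chain, an idea that goes back to Rockafellar [13].

**Lemma 5.3.** *Let $f,g\in\Gamma$ and $\operatorname{haus}_{5S}(\partial f,\partial g)<\eta\le S$. Suppose $(x,v),(x',v')\in(\operatorname{gph}\partial f)_S$ are matched with $(y,w)$ and $(y',w')$ respectively. Then*

$$\big|[g(y)-f(x)]-[g(y')-f(x')]\big|\le33000\,S\eta.$$

*Proof.* Join $(x,v)$ to $(x',v')$ by a chain $(x_i,v_i)$ as in Lemma 5.2. It lies in $5S\mathbb B$ and has at most $1+4600S/\eta$ steps. Match its points with points $(y_i,w_i)$, keeping the given matches at the two ends, and set

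$$D_i=g(y_i)-f(x_i)-\langle v_i,y_i-x_i\rangle.$$

For adjacent indices $i$ and $l$, we have $g(y_i)-g(y_l)\le\langle w_i,y_i-y_l\rangle$ and $f(x_i)-f(x_l)\ge\langle v_l,x_i-x_l\rangle$. Therefore

$$D_i-D_l\le\langle w_i-v_l,\,y_i-y_l\rangle+\langle v_l-v_i,\,y_i-x_i\rangle\le2\eta\cdot3\eta+\eta^2=7\eta^2.$$

At each end, $D_i$ differs from $g(y_i)-f(x_i)$ by at most $S\eta$. The quantity to be estimated is thus at most $7\eta^2+32200S\eta+2S\eta$. □

The next result is a Banach space counterpart of [2, Proposition 5.4].

**Proposition 5.4.** *Let $f,g\in\Gamma^\sigma$ and $r\ge1+\sigma$. With $C=2\cdot10^5$,*

$$d_{1,r}(f,g)\le|f_1(0)-g_1(0)|+Cr\operatorname{haus}_{30r}(\partial f,\partial g).$$

*Proof.* For $\|z\|\le r$, $x\in X$ and $t=\|z-x\|$, we have

$$f(x)+\tfrac12t^2\ge\tfrac12t^2-rt-r^2\ge-\tfrac32r^2,\qquad f_1(z)\le\sigma+2r^2\le3r^2-1,\tag{5.1}$$

and likewise for $g$. So $d_{1,r}(f,g)\le5r^2$, and we may assume $\operatorname{haus}_{30r}(\partial f,\partial g)<\eta\le r$.

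Let $0<\varepsilon\le1$. Ekeland's principle with $c=1$ and the sum rule give $(x,v)\in\operatorname{gph}\partial f$ with

$$f(x)+\tfrac12t^2\le f_1(z)+\varepsilon,\qquad\|v\|\le t+1.$$

By (5.1), $t\le4r$, so $(x,v)\in5r\mathbb B$. Match it with $(y,w)$. Since $\|z-y\|\le t+\eta$,

$$g_1(z)-f_1(z)\le g(y)-f(x)+5r\eta+\varepsilon.$$

Now take $\|z'\|\le r$ and exchange the roles of $f$ and $g$. This gives $(y',w')\in(\operatorname{gph}\partial g)_{5r}$, matched with some $(x',v')\in(\operatorname{gph}\partial f)_{6r}$, such that

$$f_1(z')-g_1(z')\le f(x')-g(y')+5r\eta+\varepsilon.$$

Add the two inequalities, apply Lemma 5.3 with $S=6r$, and let $\varepsilon\downarrow0$. The oscillation of $g_1-f_1$ on $r\mathbb B$ is then at most $Cr\eta$. It remains to let $\eta$ decrease to $\operatorname{haus}_{30r}(\partial f,\partial g)$. □

This bound grows only linearly in $r$, and the factor $(1+s)^{-1}$ in Theorem 4.1 absorbs that growth.

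**Theorem 5.5.** *Let $X$ be a Banach space, $f,g\in\Gamma^\sigma$, $\rho\ge1+\sigma$ and $R\ge120\rho$. With the absolute constant $C$ of Proposition 5.4,*

$$\operatorname{haus}_\rho(f,g)\le2C\rho\operatorname{haus}_R(\partial f,\partial g)+2|f_1(0)-g_1(0)|+\frac{240\rho^2}{R}.$$

*Proof.* Apply Theorem 4.1 with $k=\frac12\|\cdot\|^2$, $r(s)=s$ and $L=R/60$. Since $L\ge2\rho\ge2\sigma+2$ and $M\le2\rho^2$,

$$\frac{L+1}{L-\sigma}\le2,\qquad\frac M{L-\sigma}\le\frac{240\rho^2}R.$$

For $0\le s\le L$ we have $30(\rho+s)\le R$ and $\rho+s\le\rho(1+s)$. Proposition 5.4 therefore gives

$$\Delta\le|f_1(0)-g_1(0)|+C\rho\operatorname{haus}_R(\partial f,\partial g).\qquad\square$$

**Remark 5.6.** The numerical constants have not been optimized, but the linear dependence on the graph distance and the order $1/R$ cannot be improved.

For the first, take $f=0$ and $g\in X^*$ of norm $\eta$. The graph distances are at most $\eta$ and $|f_1(0)-g_1(0)|=\eta^2/2$, while $\operatorname{haus}_\rho(f,g)\ge\rho\eta/(1+\eta)$.

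For the second, take $f=2R\|\cdot\|$ and $g=\delta_{\{0\}}$. Then $\operatorname{haus}_R(\partial f,\partial g)=0$ and $f_1(0)=g_1(0)$, while $\operatorname{haus}_\rho(f,g)=\rho/(2R)$. □

## REFERENCES

1. H. Attouch and R. J.-B. Wets, *Isometries for the Legendre-Fenchel transform*, Trans. Amer. Math. Soc. **296** (1986), 33–60.
2. H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems: I. The epigraphical distance*, Trans. Amer. Math. Soc. **328** (1991), 695–729.
3. D. Azé and J.-P. Penot, *Recent quantitative results about the convergence of convex sets and functions*, Functional Analysis and Approximation (P. L. Papini, ed.), Pitagora, Bologna, pp. 90–110.
4. G. Beer, *Topologies on closed and closed convex sets*, Kluwer, Dordrecht, 1993.
5. G. Beer, *Lipschitz regularization and the convergence of convex functions*, Numer. Funct. Anal. Optim. **15** (1994), 31–46.
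6. G. Beer and M. Théra, *Attouch-Wets convergence and a differential operator for convex functions*, Proc. Amer. Math. Soc. **122** (1994), 851–858.
7. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
8. M. Cepedello Boiso, *On regularization in superreflexive Banach spaces by infimal convolution formulas*, Studia Math. **129** (1998), 265–284.
9. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
10. D. Mentagui and K. El Hajioui, *Convergences des fonctions convexes et approximations inf-convolutives généralisées*, Publ. Inst. Math. (Beograd) (N.S.) **72(86)** (2002), 123–136.
11. J.-P. Penot, *On the convergence of subdifferentials of convex functions*, Nonlinear Anal. **21** (1993), 87–101.
12. J.-P. Penot and C. Zălinescu, *Approximation of functions and sets*, Approximation, Optimization and Mathematical Economics, Physica-Verlag, Heidelberg, 2001, pp. 255–274.
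13. R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.
14. J. O. Royset, *Stability and error analysis for optimization and generalized equations*, SIAM J. Optim. **30** (2020), 752–780.
15. S. Simons, *Quasidense monotone multifunctions*, arXiv:1612.02500.
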